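# One Inequality for Existence and Convergence in the Auxiliary Problem Principle: The Strongly Monotone Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's convergence theorem concerns strongly monotone variational inequalities in reflexive Banach spaces. It gives a unique solution when the operator is weakly continuous on finite-dimensional subspaces. If the operator is also Lipschitz, it gives strong convergence of the auxiliary problem algorithm for a strongly convex auxiliary functional and a small enough step. We derive the whole theorem from one inequality, without quoting any existence, fixed-point, or minimax theorem. The same inequality proves Cohen's theorem for strongly monotone multivalued operators of linear growth, in which a solution is assumed to exist. There, the steps need only tend to zero and have an infinite sum.

**Key Words.** Variational inequalities, strong monotonicity, auxiliary problem principle, Bregman distance, averaging.

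## 1. Introduction

Cohen (Ref. 1, Theorem 2.2) proved that a strongly monotone, Lipschitz variational inequality can be solved through a sequence of strongly convex minimization problems. His proof rests on two independent arguments. Existence is quoted from Ekeland and Temam (Ref. 2), who use Brouwer's fixed-point theorem; results of this kind go back to Browder (Ref. 3) and to Hartman and Stampacchia (Ref. 4). Convergence comes from an estimate comparing each iterate with the solution.

The later work known to us keeps these two questions apart. Brouwer's theorem can be avoided by an argument designed for the purpose: Liu (Ref. 5) uses the Mazur–Orlicz theorem, and Crouzeix (Ref. 6) gives an elementary proof in finite dimension. General convergence analyses, such as that of Bùi and Combettes (Ref. 7), assume that a solution exists.

In this paper, we show that the convergence estimate makes a separate existence principle unnecessary. We write it for an arbitrary feasible point $w$ in place of the solution. Averaged along a run of the algorithm on a polytope, it produces approximate solutions, and weak compactness then gives an exact one. With $w$ equal to this solution, it proves convergence. It also gives the multivalued theorem (Ref. 1, Theorem 3.1), without the two lemmas that Cohen takes from Cohen and Zhu (Ref. 8) and without square summability of the steps.

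The ingredients are not new. The calculation behind the estimate is Cohen's, and the identity used in it is now known as the three-point identity (Chen and Teboulle, Ref. 9). Averaging the iterates for a monotone problem goes back at least to Bruck (Ref. 10), and the resulting bound of order $N^{-1/2}$ is standard for methods of mirror descent type (see Ref. 11). Freund and Schapire (Ref. 12) proved the minimax theorem from a bound of this kind. The limit along segments that ends our existence proof is Minty's device (Ref. 13). Our contribution is to combine these ideas so that one calculation proves both of Cohen's theorems under his original assumptions. Remark 2.1 says what is saved and what is not.

## 2. Variational Inequalities with Single-Valued Operators

**2.1. Problem and Basic Facts.** Throughout, $U$ is a real reflexive Banach space with dual $U^*$, and $U^f\subset U$ is closed and convex. We consider the following assumptions:

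(H1) $\varphi:U\to R\cup\{+\infty\}$ is convex and lower semicontinuous (l.s.c.), and $C=U^f\cap\operatorname{dom}\varphi$ is nonempty;

(H2) $\Psi:U\to U^*$ is such that, for each $z\in U$, the function $u\mapsto\langle\Psi(u),z\rangle$ is continuous on every finite-dimensional subspace;

(H3) there is $a>0$ such that

$$\langle\Psi(u)-\Psi(w),u-w\rangle\ge a\|u-w\|^2,\qquad\forall u,w\in U^f.$$

These are (A1), (A2), (A5) of Ref. 1, with the value $+\infty$ explicitly allowed for $\varphi$. For $u\in U$ and $w\in C$, set

$$G(u,w)=\langle\Psi(w),u-w\rangle+\varphi(u)-\varphi(w).$$

This function is convex and l.s.c. in $u$. The variational inequality asks for $u^*\in C$ such that

$$G(u,u^*)\ge0,\qquad\forall u\in U^f.\tag{1}$$

We use two textbook facts (see Ref. 2). A proper convex l.s.c. function has a continuous affine minorant. A bounded, closed, convex subset of $U$ is weakly compact. Together, they give the following property.

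(W) Let $f$ and $g$ be proper convex l.s.c. functions such that $f\ge g+c\|\cdot-w\|^2$ on $U^f$, for some $c>0$ and $w\in U$. Then each set $\{u\in U^f:f(u)\le t\}$, $t\in R$, is weakly compact.

Indeed, such a set is closed and convex, and an affine minorant of $g$ shows that it is bounded.

**2.2. Algorithm and Basic Inequality.** The auxiliary functional is subject to the following assumption:

(H4) $K:U\to R$ is convex and Gâteaux differentiable, and there is $b>0$ such that

$$\langle K'(u)-K'(v),u-v\rangle\ge b\|u-v\|^2,\qquad\forall u,v\in U^f.$$

Being the supremum of its tangent affine functions, $K$ is l.s.c. Its Bregman distance is

$$D(u,v)=K(u)-K(v)-\langle K'(v),u-v\rangle\ge0.$$

Integrating (H4) along the segment from $v$ to $u$ gives

$$D(u,v)\ge(b/2)\|u-v\|^2,\qquad\forall u,v\in U^f.\tag{2}$$

For $v\in U$, $r\in U^*$, and $\epsilon>0$, Cohen's auxiliary problem is, up to a constant in the cost,

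$$\min_{u\in U^f}\ J(u)=D(u,v)+\epsilon\langle r,u\rangle+\epsilon\varphi(u).\tag{3}$$

His algorithm starts from any $u^0\in U$ and defines $u^{k+1}$ as the solution of (3) for $v=u^k$ and $r=\Psi(u^k)$.

**Lemma 2.1.** Under (H1) and (H4), problem (3) has a unique solution $v^+$, and $v^+\in C$. Suppose further that $v,w\in C$, $s\in U^*$, and $a\ge0$ satisfy $\langle r-s,v-w\rangle\ge a\|v-w\|^2$. Then

$$\langle s,v^+-w\rangle+\varphi(v^+)-\varphi(w)+a\|v-w\|^2\le\frac{D(w,v)-D(w,v^+)}{\epsilon}+\frac{\epsilon}{2b}\|r-s\|^2.\tag{4}$$

**Proof.** For any $w\in C$, the cost $J$ differs from $D(\cdot,w)+\epsilon\varphi$ by a continuous affine function. By (2) and (W), its level sets in $U^f$ are weakly compact, so it has a minimizer $v^+$, necessarily in $C$. The minimizer is unique because $K$ is strictly convex on $U^f$.

In the inequality $J(v^+)\le J(v^++t(w-v^+))$, use the convexity of $\varphi$, divide by $t$, and let $t\downarrow0$. This gives

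$$\begin{aligned}\epsilon[\langle r,v^+-w\rangle+\varphi(v^+)-\varphi(w)]&\le\langle K'(v^+)-K'(v),w-v^+\rangle\\&=D(w,v)-D(w,v^+)-D(v^+,v),\end{aligned}$$

where the equality follows by expanding $D$. Next, writing $v^+-w=(v-w)+(v^+-v)$ and using Young's inequality and (2), we have

$$\begin{aligned}\epsilon\langle r-s,v^+-w\rangle&\ge\epsilon a\|v-w\|^2-\epsilon\|r-s\|\,\|v^+-v\|\\&\ge\epsilon a\|v-w\|^2-(\epsilon^2/2b)\|r-s\|^2-D(v^+,v).\end{aligned}$$

Subtracting the second inequality from the first gives (4). □

Under (H3), the lemma applies with $v=u^k$, $r=\Psi(u^k)$, and $s=\Psi(w)$. Thus, whenever $u^k,w\in C$,

$$G(u^{k+1},w)+a\|u^k-w\|^2\le\frac{D(w,u^k)-D(w,u^{k+1})}{\epsilon}+\frac{\epsilon}{2b}\|\Psi(u^k)-\Psi(w)\|^2.\tag{5}$$

This requires neither a solution of (1) nor a Lipschitz condition.

**Theorem 2.1.** *Convergence Theorem* (Ref. 1, Theorem 2.2). Assume (H1)–(H3).

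(i) Problem (1) has exactly one solution $u^*$.

(ii) If (H4) also holds, each auxiliary problem has exactly one solution $u^{k+1}$.

(iii) If, in addition, $\Psi$ is Lipschitz on $U^f$ with constant $L>0$ and $0<\epsilon<2ab/L^2$, then $\|u^k-u^*\|\to0$.

**Proof.** (i) By (W), the sets

$$S(w,\delta)=\{u\in U^f:G(u,w)+a\|u-w\|^2\le\delta\},\qquad w\in C,\quad\delta>0,$$

are weakly compact subsets of $C$. We use the algorithm to show that any finite number of them have a common point.

Let $P\subset C$ be the convex hull of the finitely many points $w$ involved, and let $V$ be its linear span, with the induced norm. Replace $U$ by $V$, $U^f$ by $P$, and each functional $\Psi(u)$ by its restriction to $V$. This changes neither $a$ nor the values of $G$ on $P\times P$. Take for $K$ any positive definite quadratic form on $V$; since $V$ has finite dimension, (H4) holds. By (H2) and the compactness of $P$, some constant $M$ bounds each of

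$$D(w,u),\qquad\|\Psi(u)-\Psi(w)\|_{V^*}^2/2b,\qquad a\|u-w\|^2,\qquad u,w\in P.$$

Run $N$ steps of the algorithm from a point $u^0\in P$ with $\epsilon=1/\sqrt N$, and sum (5) over $k=0,\dots,N-1$. For every $w\in P$, we obtain

$$\sum_{k=1}^N\big[G(u^k,w)+a\|u^k-w\|^2\big]\le M/\epsilon+N\epsilon M+M\le3M\sqrt N,$$

where the third term $M$ accounts for $a\|u^N-w\|^2$. By convexity, the mean of $u^1,\dots,u^N$ lies in $S(w,3M/\sqrt N)$ for every $w\in P$. For large $N$, it is the required common point.

We return to the original space. By weak compactness, some $u^*\in C$ lies in all the sets $S(w,\delta)$, that is,

$$G(u^*,w)+a\|u^*-w\|^2\le0,\qquad\forall w\in C.\tag{6}$$

Given $u\in C$, take $w=u^*+t(u-u^*)$ with $0<t\le1$. By (6) and the convexity of $\varphi$,

$$0\le-G(u^*,w)/t\le\langle\Psi(w),u-u^*\rangle+\varphi(u)-\varphi(u^*).$$

Letting $t\downarrow0$ and using (H2), we get $G(u,u^*)\ge0$. For $u\in U^f\setminus C$, this inequality is trivial. Hence $u^*$ solves (1). If $w$ is any solution, then $G(u^*,w)\ge0$, and (6) forces $w=u^*$.

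(ii) This is the first assertion of Lemma 2.1.

(iii) We have $u^k\in C$ for $k\ge1$. Take $w=u^*$ in (5). By (1) and the Lipschitz condition,

$$\epsilon(a-\epsilon L^2/2b)\|u^k-u^*\|^2\le D(u^*,u^k)-D(u^*,u^{k+1}),\qquad k\ge1.$$

The coefficient on the left is positive, the right side telescopes, and $D\ge0$. Therefore $\sum_k\|u^k-u^*\|^2<+\infty$. □

**Remark 2.1.** The simplification concerns the theorem as a whole. Compared with Ref. 1, the proof dispenses with the quoted existence theorem, which is used there for both (i) and (ii), and hence with Brouwer's theorem. It needs no subgradient of $\varphi$ and no interior point of its domain. Compared with joining Cohen's estimate to an existence proof such as that of Ref. 5, it saves one independent argument, although not necessarily many lines. If existence is taken for granted, our proof of (iii) is in substance Cohen's, and we claim no improvement on that part alone.

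**Remark 2.2.** In part (i), the condition $a>0$ serves only to bound the sets $S(w,\delta)$ and to obtain uniqueness. If $U^f$ is bounded, the same proof gives existence under (H1), (H2), and mere monotonicity of $\Psi$.

## 3. Multivalued Operators

Now let $\Psi(u)$ be a subset of $U^*$. A point $u^*\in C$ is a solution if, for some $r^*\in\Psi(u^*)$,

$$\langle r^*,u-u^*\rangle+\varphi(u)-\varphi(u^*)\ge0,\qquad\forall u\in U^f.\tag{7}$$

As in Ref. 1, we assume strong monotonicity and linear growth. That is, there are $a,\alpha,\beta>0$ such that, for all $u,w\in U^f$, $r\in\Psi(u)$, and $s\in\Psi(w)$,

$$\langle r-s,u-w\rangle\ge a\|u-w\|^2,\qquad\|r\|\le\alpha\|u\|+\beta.\tag{8}$$

At step $k$, the algorithm selects any $r^k$ in $\Psi(u^k)$, which is understood to be nonempty, and solves (3) with $v=u^k$, $r=r^k$, and $\epsilon=\epsilon_k$. We require only

$$\epsilon_k>0,\qquad\epsilon_k\to0,\qquad\sum_k\epsilon_k=+\infty.\tag{9}$$

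Theorem 3.1 of Ref. 1 is the special case of the next result in which $\sum_k\epsilon_k^2<+\infty$. Steps of type (9) are already known for the projection method with single-valued operators (see Kha and Khanh, Ref. 14).

**Theorem 3.1.** Assume (H1), (H4), (8), and (9), and suppose that (7) has a solution $u^*$. Then this solution is unique, each auxiliary problem has exactly one solution, and $\|u^k-u^*\|\to0$.

**Proof.** If $w$ is another solution, with associated $s\in\Psi(w)$, adding the two inequalities (7) gives $\langle r^*-s,u^*-w\rangle\le0$. Hence $w=u^*$ by (8). The auxiliary problems are covered by Lemma 2.1.

Put $\Lambda_k=D(u^*,u^k)$ and $e_k=\|u^k-u^*\|$. By (8), there is $\gamma>0$ such that $\|r^k-r^*\|^2/2b\le\gamma(1+e_k^2)$ for $k\ge1$. Apply (4) with $w=u^*$ and $s=r^*$, and use (7). For all $k\ge1$ with $\gamma\epsilon_k\le a/2$, this gives

$$\Lambda_{k+1}\le\Lambda_k-\epsilon_k\big[(a/2)e_k^2-\gamma\epsilon_k\big].\tag{10}$$

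A finite convex l.s.c. function on a Banach space is continuous (Ref. 2, Chapter I), so $K$ is continuous. Since $\langle K'(u),u-u^*\rangle\le K(2u-u^*)-K(u)$, we have

$$0\le D(u^*,u)\le K(u^*)-2K(u)+K(2u-u^*)\to0\qquad\text{as }u\to u^*.$$

Given $\eta>0$, there is therefore $\rho>0$ such that $\Lambda_k\ge\eta$ implies $e_k\ge\rho$. Choose $k_0$ such that, for all $k\ge k_0$, inequality (10) holds, $\gamma\epsilon_k\le a\rho^2/4$, and $\gamma\epsilon_k^2\le\eta$. For these $k$,

$$\begin{aligned}\Lambda_k\ge\eta\quad&\Longrightarrow\quad\Lambda_{k+1}\le\Lambda_k-(a\rho^2/4)\epsilon_k,\\\Lambda_k<\eta\quad&\Longrightarrow\quad\Lambda_{k+1}<2\eta.\end{aligned}$$

Since $\sum_k\epsilon_k=+\infty$ and $\Lambda_k\ge0$, the second case occurs for some $k\ge k_0$. From then on, the two implications keep $\Lambda_k$ below $2\eta$. Thus $\Lambda_k\to0$, and $e_k\to0$ by (2). □

## 4. Conclusions

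For strongly monotone variational inequalities in reflexive spaces, under the assumptions of Ref. 1, the one-step inequality (4) accounts for both existence and convergence in the single-valued case. Beyond it, the proof needs only convexity, weak compactness, and a limit along segments. In the multivalued case with linear growth, where existence remains an assumption, the same inequality gives strong convergence for every sequence of positive steps that tends to zero and is not summable.
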